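\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the exponential turnpike theorem for stabilizable and detectable periodic linear quadratic problems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exponential periodic turnpike theorem of Tr\'elat, Zeng and Zhang. The theorem concerns linear quadratic problems in Hilbert spaces with periodic coefficients and bounded control and observation operators, under exponential stabilizability and detectability. Our proof uses no Riccati equation. Gronwall's inequality, applied to two explicit scalar functions, gives a pointwise estimate for the optimality system. This one estimate yields both the existence of the periodic optimal solution and the turnpike inequality for the state, the control and the adjoint state, for every time horizon.
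\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

An optimal control problem has the turnpike property if, over a long horizon, its solution spends most of the time near a reference motion that depends neither on the horizon nor on the initial state. The notion comes from mathematical economics, where a periodic version appears in the work of Samuelson \cite{Sa}. For time-invariant systems, exponential turnpike estimates were proved in \cite{PZ,TZ} around a steady state, and in \cite{TZZ} also around a periodic orbit when the target is periodic.

Tr\'elat, Zeng and Zhang \cite[Theorem 2.1]{TZeZ} treated linear quadratic (LQ) problems in Hilbert spaces in which all the coefficients are periodic, assuming exponential stabilizability and detectability. Their proof starts from the periodic Riccati theory of Da Prato and Ichikawa \cite{D,DI}, which supplies the periodic optimal solution and, with Datko's theorem, a stable closed loop. They then prove, through Yosida approximations, that the finite-horizon Riccati operator converges exponentially, and deduce that the finite-horizon closed loops are uniformly stable. In finite dimension, Ye, Zeng and Zhang \cite{YZZ} recently gave a second proof, in which periodic Riccati and Lyapunov equations are used to decouple the optimality system.

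Riccati equations have been avoided in related settings. The closest work is that of Gr\"une, Schaller and Schiela, on nonautonomous parabolic equations \cite{GSS1} and on general autonomous evolution equations \cite{GSS2}. They bound the solution operator of the optimality system independently of the horizon, and then transfer the bound to exponentially weighted spaces by a perturbation argument. Yang \cite{Y} uses time-weighted energy estimates, with a small exponent, for dissipative hyperbolic systems. To obtain the theorem of \cite{TZeZ} along these lines, one would also have to construct the periodic optimal solution and its adjoint state. For controllable time-invariant systems in finite dimension, there is also a proof by flatness \cite{FLT}.

In the present paper we prove the whole theorem of \cite{TZeZ} from a single pointwise estimate, Proposition~\ref{key}. Let $y$ and $\lambda$ be the state and the adjoint state. Detectability bounds $\|y\|^2$ by a discounted integral $\alpha$ of the past cost, and stabilizability bounds $\|\lambda\|^2$ by a discounted integral $\beta$ of the future cost. We write
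\[
\alpha+\beta=\big(2\alpha-\beta+6\langle y,\lambda\rangle\big)+\big(2\beta-\alpha-6\langle y,\lambda\rangle\big).
\]
The cost cancels when either bracket is differentiated. As a result, the first bracket satisfies a Gronwall inequality forward in time, and the second satisfies one backward in time. No operator equation is solved, no solution operator has to be inverted in a weighted space, and no small parameter has to be chosen. The same estimate shows that finite-horizon solutions form a Cauchy sequence, whose limit is the periodic solution.

Several ingredients are known. The derivative of $\langle y,\lambda\rangle$ is used for turnpike estimates in \cite{PZ}. It is combined with the two stabilizing feedbacks, to obtain bounds that are uniform in the horizon, in \cite[Lemma 2]{TZZ}, \cite{GSS2} and \cite[Lemma 4]{YZZ}. The function $\alpha$ is a norm estimator of the kind used by Sontag and Wang \cite{SW}. Indefinite Lyapunov functions, and the fact that a unique bounded solution of a periodic equation is periodic, are classical in the theory of dichotomies \cite{Co}. Our contribution is the splitting above, which we have not seen elsewhere, and the resulting proof.

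Section~\ref{main} contains the setting and the theorem. In Section~\ref{aux} we recall, with proofs, the standard facts about mild solutions and optimality that we need, and we establish Proposition~\ref{key}. The theorem is deduced in Section~\ref{proof}. Section~\ref{comments}, on which the proof does not depend, discusses the decay rate and nonperiodic coefficients.

\section{Main result}\label{main}

\subsection{Formulation of the LQ optimal control problem}

Let $H$ and $U$ be real Hilbert spaces (in the complex case, take real parts of the inner products), and let $\theta>0$. The possibly unbounded operators $A(t)$ enter only through their evolution operator. This is a strongly continuous family $U_A(t,s)\in L(H)$, $t\ge s$, such that, for $s\le r\le t$,
\[
U_A(s,s)=I,\quad U_A(t,r)U_A(r,s)=U_A(t,s),\quad U_A(t+\theta,s+\theta)=U_A(t,s).
\]
The functions $B:\mathbb R\to L(U,H)$, $C:\mathbb R\to L(H)$ and $Q:\mathbb R\to L(U)$ are strongly continuous and $\theta$-periodic, hence bounded, and $Q(t)=Q^*(t)\ge\varepsilon I$ for some $\varepsilon>0$. The target $y_d:\mathbb R\to H$ is continuous and $\theta$-periodic. We often omit the time variable.

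All equations are meant in the mild sense. Thus, for $f,g\in L^2(a,b;H)$, the equations
\begin{equation}\label{fb}
\dot y=Ay+f,\qquad -\dot\lambda=A^*\lambda+g\qquad\text{on }[a,b]
\end{equation}
mean that, for every $t\in[a,b]$,
\begin{equation}\label{mild}
\begin{aligned}
y(t)&=U_A(t,a)y(a)+\int_a^tU_A(t,s)f(s)\,ds,\\
\lambda(t)&=U_A^*(b,t)\lambda(b)+\int_t^bU_A^*(s,t)g(s)\,ds.
\end{aligned}
\end{equation}
Then $y$ is continuous and $\lambda$ is weakly continuous.\footnote{Weakly continuous functions are locally bounded and, by Pettis' theorem, strongly measurable. This covers the integrands below that contain adjoint operators. Norm continuity of adjoint states is never used. When the finite-horizon adjoint states are norm continuous, as in \cite{TZeZ}, so is the periodic one, which we obtain as a locally uniform limit of their translates.} Mild solutions can be restricted to subintervals and concatenated. A solution on $\mathbb R$ is a solution on every compact interval.

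For $T>0$, set
\[
J_T(y,u)=\frac12\int_0^T\Big(\|C(y-y_d)\|^2+\langle Qu,u\rangle\Big)\,dt .
\]
Given $y_0\in H$, the finite-horizon problem is
\[
(LQ)^T:\quad \inf\big\{J_T(y,u)\ :\ u\in L^2(0,T;U),\ \dot y=Ay+Bu,\ y(0)=y_0\big\}.
\]
For a continuous $H$-valued function $\eta$, we call $z=(y,u,\lambda)$ an \emph{extremal with target $\eta$} on an interval if
\begin{equation}\label{ext}
\dot y=Ay+Bu,\qquad -\dot\lambda=A^*\lambda+C^*C(y-\eta),\qquad u=-Q^{-1}B^*\lambda
\end{equation}
on that interval, the last equality holding at every time. We write $|z|=\|y\|+\|u\|+\|\lambda\|$. The difference of two extremals with target $y_d$ is an extremal with target $0$.

It is classical that $(LQ)^T$ has a unique solution, and that this solution is part of an extremal $z^T=(y^T,u^T,\lambda^T)$ with target $y_d$ satisfying
\begin{equation}\label{bc}
y^T(0)=y_0,\qquad \lambda^T(T)=0.
\end{equation}
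The argument is recalled in Section~\ref{reminders}.

\subsection{The periodic turnpike theorem}

The turnpike is defined by the periodic problem
\[
(Per)_\theta:\quad \inf\big\{J_\theta(y,u)\ :\ u\in L^2(0,\theta;U),\ \dot y=Ay+Bu,\ y(0)=y(\theta)\big\}.
\]
An \emph{adjoint state} for an optimal pair $(y,u)$ of $(Per)_\theta$ is a function $\lambda$ with $\lambda(0)=\lambda(\theta)$ such that $(y,u,\lambda)$ is an extremal with target $y_d$ on $[0,\theta]$.

Let $R:\mathbb R\to L(H)$ be bounded, with $R$ and $R^*$ strongly measurable. As usual (see \cite{CP}), the evolution operator of $A+R$ is the unique strongly continuous solution, given by successive approximations, of
\begin{equation}\label{pert}
U_{A+R}(t,s)h=U_A(t,s)h+\int_s^tU_A(t,r)R(r)U_{A+R}(r,s)h\,dr,\qquad h\in H.
\end{equation}
It is $\theta$-periodic if $R$ is. We say that $A+R$ is \emph{exponentially stable} if there are $M,\rho>0$ such that
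\begin{equation}\label{stab}
\|U_{A+R}(t,s)\|\le Me^{-\rho(t-s)}\qquad\text{for all }t\ge s.
\end{equation}

\begin{definition}
The pair $(A,B)$ is exponentially $\theta$-periodic stabilizable if $A+BK_1$ is exponentially stable for some strongly continuous $\theta$-periodic $K_1:\mathbb R\to L(H,U)$. The pair $(A,C)$ is exponentially $\theta$-periodic detectable if $A+K_2C$ is exponentially stable for some strongly continuous $\theta$-periodic $K_2:\mathbb R\to L(H)$.
\end{definition}

\begin{theorem}\label{thm}
Let $(A,B)$ be exponentially $\theta$-periodic stabilizable and let $(A,C)$ be exponentially $\theta$-periodic detectable. Then $(Per)_\theta$ has a unique optimal pair $(y_\theta,u_\theta)$, and this pair has a unique adjoint state $\lambda_\theta$. Extend these three functions periodically to $\mathbb R$. There are $c,\nu>0$, independent of $T$, $y_0$ and $y_d$, such that
\begin{multline}\label{turnpike}
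\|y^T(t)-y_\theta(t)\|+\|u^T(t)-u_\theta(t)\|+\|\lambda^T(t)-\lambda_\theta(t)\|\\
\le c\Big(e^{-\nu t}\|y_0-y_\theta(0)\|+e^{-\nu(T-t)}\|\lambda_\theta(T)\|\Big)
\end{multline}
for all $T>0$ and all $t\in[0,T]$. In particular, the left-hand side is at most $C_0\big(e^{-\nu t}+e^{-\nu(T-t)}\big)$, where $C_0=c\big(\|y_0-y_\theta(0)\|+\sup\|\lambda_\theta\|\big)$ does not depend on $T$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.1]{TZeZ}. Three conditions imposed there are not needed: the convergence of the Yosida approximations of $A(\cdot)$, the condition $C(t)=C^*(t)\ge0$, and the restriction to large $T$.
\end{remark}

\section{Auxiliary results}\label{aux}

\subsection{Reminders on mild solutions and optimality}\label{reminders}

The following standard lemma says that two computations which are obvious for matrices remain valid for mild solutions.

\begin{lemma}\label{calc}
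Let $y$ and $\lambda$ satisfy \eqref{fb}.
\begin{itemize}
\item[(i)] The function $\langle y,\lambda\rangle$ is absolutely continuous, with derivative $\langle f,\lambda\rangle-\langle y,g\rangle$.
\item[(ii)] For $R$ as in \eqref{pert}, the formulas \eqref{mild} remain true when $U_A$, $f$, $g$ are replaced by $U_{A+R}$, $f-Ry$, $g-R^*\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Substitute \eqref{mild} into $\int_a^b(\langle f,\lambda\rangle-\langle y,g\rangle)\,dt$. The two double integrals cancel by Fubini's theorem. What remains is
\[
\langle y(b)-U_A(b,a)y(a),\lambda(b)\rangle-\langle y(a),\lambda(a)-U_A^*(b,a)\lambda(b)\rangle,
\]
which equals $\langle y(b),\lambda(b)\rangle-\langle y(a),\lambda(a)\rangle$. The same holds on every subinterval.

(ii) Let $\tilde y(t)=U_{A+R}(t,a)y(a)+\int_a^tU_{A+R}(t,s)(f-Ry)(s)\,ds$. By \eqref{pert} and Fubini's theorem, $(\tilde y-y)(t)=\int_a^tU_A(t,r)R(r)(\tilde y-y)(r)\,dr$, so $\tilde y=y$ by Gronwall's inequality. For the second formula, let $h\in H$. By \eqref{pert}, $x=U_{A+R}(\cdot,t)h$ solves $\dot x=Ax+Rx$ on $[t,b]$. Hence (i) gives
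\[
\langle h,\lambda(t)\rangle=\langle x(b),\lambda(b)\rangle+\int_t^b\langle x,g-R^*\lambda\rangle\,ds,
\]
which is the required formula tested against $h$.
\end{proof}

Let $(y,u)$ and $(y+x,u+v)$ both solve the state equation on $[0,T]$, so that $\dot x=Ax+Bv$, and let $-\dot\lambda=A^*\lambda+C^*C(y-y_d)$. Expanding the cost and applying Lemma~\ref{calc}(i) to $x$ and $\lambda$, we get
\begin{multline}\label{expand}
J_T(y+x,u+v)-J_T(y,u)=\int_0^T\langle Qu+B^*\lambda,v\rangle\,dt-\Big[\langle x,\lambda\rangle\Big]_0^T\\
+\frac12\int_0^T\Big(\|Cx\|^2+\langle Qv,v\rangle\Big)\,dt.
\end{multline}

The cost of $(LQ)^T$ is a continuous, coercive and strictly convex function of $u\in L^2(0,T;U)$, so there is a unique optimal pair $(y^T,u^T)$. Let $\lambda^T$ solve the corresponding adjoint equation with $\lambda^T(T)=0$. Since $x(0)=0$ for admissible variations, the boundary term in \eqref{expand} vanishes, and optimality forces $Qu^T+B^*\lambda^T=0$ almost everywhere. Choosing the representative $u^T=-Q^{-1}B^*\lambda^T$ gives the extremal $z^T$ of \eqref{bc}.

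\subsection{Exponential estimate for extremals}

\begin{proposition}\label{key}
Under the assumptions of Theorem~\ref{thm}, there are $c,\nu>0$ such that, for every interval $[a,b]$, every continuous $\eta$ and every extremal $z=(y,u,\lambda)$ with target $\eta$ on $[a,b]$,
\begin{equation}\label{est}
|z(t)|\le c\Big(e^{-\nu(t-a)}\|y(a)\|+e^{-\nu(b-t)}\|\lambda(b)\|+\max_{[a,b]}\|C\eta\|\Big),\qquad t\in[a,b].
\end{equation}
\end{proposition}

\begin{proof}
Choose $M,\rho>0$ so that \eqref{stab} holds for both $A+BK_1$ and $A+K_2C$. Set $D=\max_{[a,b]}\|C\eta\|$ and
\begin{gather*}
w=\|Cy\|^2+\|C(y-\eta)\|^2+2\langle Qu,u\rangle,\qquad \psi=2\langle y,\lambda\rangle,\\
\alpha(t)=e^{-\rho(t-a)}\|y(a)\|^2+\int_a^te^{-\rho(t-s)}w(s)\,ds,\\
\beta(t)=e^{-\rho(b-t)}\|\lambda(b)\|^2+\int_t^be^{-\rho(s-t)}w(s)\,ds.
\end{gather*}
Since $B^*\lambda=-Qu$, Lemma~\ref{calc}(i) gives $\dot\psi=-2\langle Qu,u\rangle-2\langle Cy,C(y-\eta)\rangle$. Thus $\alpha$, $\beta$, $\psi$ are absolutely continuous and, almost everywhere,
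\begin{equation}\label{ode}
\dot\alpha=w-\rho\alpha,\qquad \dot\beta=\rho\beta-w,\qquad \dot\psi=\|C\eta\|^2-w.
\end{equation}

By Lemma~\ref{calc}(ii), we may rewrite \eqref{ext} as
\begin{align*}
\dot y&=(A+K_2C)y+\big[Bu-K_2Cy\big],\\
-\dot\lambda&=(A+BK_1)^*\lambda+\big[C^*C(y-\eta)+K_1^*Qu\big].
\end{align*}
Each square bracket has norm at most $\sqrt{\kappa w}$, where $\kappa$ depends only on $\varepsilon$ and on the bounds of $B,C,Q,K_1,K_2$. Hence
\[
\|y(t)\|\le Me^{-\rho(t-a)}\|y(a)\|+M\int_a^te^{-\rho(t-s)}\sqrt{\kappa w(s)}\,ds,
\]
and similarly for $\lambda$, backward from $b$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{dom}
\|y\|^2\le N\alpha,\qquad \|\lambda\|^2\le N\beta,\qquad\text{where }N=M^2(1+\kappa/\rho).
\end{equation}

Now write $\alpha+\beta=V_++V_-$, with
\[
V_+=2\alpha-\beta+3\psi,\qquad V_-=2\beta-\alpha-3\psi,
\]
and set $\gamma=2+9N^2$ and $\nu=\rho/\gamma$. By \eqref{dom}, $3|\psi|\le6N\sqrt{\alpha\beta}$. This is at most $9N^2\alpha+\beta$, and also at most $\alpha+9N^2\beta$. Therefore
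\begin{equation}\label{upper}
V_+\le\gamma\alpha,\qquad V_-\le\gamma\beta.
\end{equation}
When we differentiate $V_\pm$ using \eqref{ode}, the terms in $w$ cancel. With \eqref{upper} and $\alpha,\beta\ge0$, we obtain
\begin{align*}
\dot V_+&=-\rho(2\alpha+\beta)+3\|C\eta\|^2\le-2\nu V_++3D^2,\\
-\dot V_-&=-\rho(2\beta+\alpha)+3\|C\eta\|^2\le-2\nu V_-+3D^2.
\end{align*}
Integrate the first inequality from $a$ to $t$ and the second from $t$ to $b$, with the integrating factors $e^{2\nu s}$ and $e^{-2\nu s}$. This requires no sign condition on $V_\pm$. By \eqref{upper}, $V_+(a)\le\gamma\|y(a)\|^2$ and $V_-(b)\le\gamma\|\lambda(b)\|^2$, so
\[
V_+(t)\le\gamma e^{-2\nu(t-a)}\|y(a)\|^2+\frac{3D^2}{2\nu},\qquad
V_-(t)\le\gamma e^{-2\nu(b-t)}\|\lambda(b)\|^2+\frac{3D^2}{2\nu}.
\]
Finally, $\|y\|^2+\|\lambda\|^2\le N(V_++V_-)$ by \eqref{dom}, and $\|u\|\le\varepsilon^{-1}\|B\|\,\|\lambda\|$. Taking square roots gives \eqref{est}.
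\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{proof}

\textbf{Step 1.} \emph{There is exactly one bounded extremal $z_\theta=(y_\theta,u_\theta,\lambda_\theta)$ with target $y_d$ on $\mathbb R$, and it is $\theta$-periodic.}

Let $D=\max\|Cy_d\|$. For $n\ge1$, take the optimal extremal of $(LQ)^{2n\theta}$ with initial state $0$ and translate it to $[-n\theta,n\theta]$. By periodicity of the data, the result $z_n=(y_n,u_n,\lambda_n)$ is an extremal with target $y_d$, and $y_n(-n\theta)=\lambda_n(n\theta)=0$. Hence $|z_n|\le cD$ by \eqref{est}. For $m\ge n$, the difference $z_m-z_n$ is an extremal with target $0$ on $[-n\theta,n\theta]$. Its data $y_m(-n\theta)$ and $\lambda_m(n\theta)$ have norm at most $cD$, so \eqref{est} gives
\[
|z_m(t)-z_n(t)|\le2c^2D\,e^{-\nu(n\theta-|t|)},\qquad |t|\le n\theta.
\]
Thus $z_n$ converges uniformly on compact intervals to a function $z_\theta$ with $|z_\theta|\le cD$. Passing to the limit in \eqref{mild} shows that $z_\theta$ is an extremal with target $y_d$ on $\mathbb R$.

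The difference of two bounded extremals with target $y_d$ on $\mathbb R$ vanishes: apply \eqref{est} with $\eta=0$, and let $a\to-\infty$ and $b\to+\infty$. In particular, $z_\theta(\cdot+\theta)=z_\theta$.

\medskip
\textbf{Step 2.} \emph{The triple $z_\theta$ is the unique solution of $(Per)_\theta$.}

Let $(y_\theta+x,u_\theta+v)$ be any admissible pair for $(Per)_\theta$. We have $Qu_\theta+B^*\lambda_\theta=0$, $x(0)=x(\theta)$ and $\lambda_\theta(0)=\lambda_\theta(\theta)$. So \eqref{expand} reduces to
\[
J_\theta(y_\theta+x,u_\theta+v)-J_\theta(y_\theta,u_\theta)=\frac12\int_0^\theta\Big(\|Cx\|^2+\langle Qv,v\rangle\Big)\,dt\ge0,
\]
and $(y_\theta,u_\theta)$ is optimal. If equality holds, then $v=0$ and $Cx=0$, so $x(t)=U_{A+K_2C}(t,0)x(0)$ by Lemma~\ref{calc}(ii). Since $x(\theta)=x(0)$,
\[
x(0)=U_{A+K_2C}(\theta,0)^nx(0)=U_{A+K_2C}(n\theta,0)x(0)\longrightarrow0\quad\text{as }n\to\infty.
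\]
Hence $x=0$, and the optimal pair is unique. Any adjoint state for this pair gives, by periodic extension, a bounded extremal on $\mathbb R$. It therefore equals $\lambda_\theta$, by Step 1.

\medskip
\textbf{Step 3.} \emph{The turnpike inequality.}

The difference $z^T-z_\theta$ is an extremal with target $0$ on $[0,T]$. By \eqref{bc}, its state at time $0$ is $y_0-y_\theta(0)$, and its adjoint state at time $T$ is $-\lambda_\theta(T)$. For this extremal, \eqref{est} is exactly \eqref{turnpike}. \qed

\section{Further comments}\label{comments}

\subsection{The decay rate}

The rate $\nu=\rho/(2+9N^2)$ is explicit in terms of any two stabilizing feedbacks, but we do not claim that it is sharp. In \cite[Remark 2.3]{TZeZ}, the rate is identified with the stability rate of the periodic Riccati closed loop. Given that closed loop, this rate can be recovered from Theorem~\ref{thm} by the change of variable used in \cite[Section 4]{TZeZ}, as follows.

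Put $G=BQ^{-1}B^*$. Let $P$ be a strongly continuous, self-adjoint, $\theta$-periodic mild solution of the Riccati equation. This means that, with $W=C^*C-PGP$,
\begin{equation}\label{ric}
P(t)h=U_A^*(T,t)P(T)U_A(T,t)h+\int_t^TU_A^*(s,t)W(s)U_A(s,t)h\,ds
\end{equation}
for all $t\le T$ and $h\in H$. Suppose that $\|U_{A-GP}(t,s)\|\le M_0e^{-\nu_0(t-s)}$ for $t\ge s$, with $\nu_0>0$. Set $x=y^T-y_\theta$, $p=\lambda^T-\lambda_\theta$ and $q=p-Px$. We have $\dot x=Ax-Gp$. Expressing $x(s)$, $s\ge t$, by \eqref{mild} and using \eqref{ric} and Fubini's theorem, we find
\[
P(t)x(t)=U_A^*(T,t)P(T)x(T)+\int_t^TU_A^*(s,t)(Wx+PGp)(s)\,ds.
\]
Subtracting this from the equation for $p$ gives $-\dot q=A^*q-PGq$. By Lemma~\ref{calc}(ii), $q(t)=U^*_{A-GP}(T,t)q(T)$ and $\dot x=(A-GP)x-Gq$. Consequently,
\begin{align*}
\|q(t)\|&\le M_0e^{-\nu_0(T-t)}\|q(T)\|,\\
\|x(t)\|&\le M_0e^{-\nu_0t}\|x(0)\|+\frac{M_0^2\sup\|G\|}{2\nu_0}\,e^{-\nu_0(T-t)}\|q(T)\|.
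\end{align*}
Theorem~\ref{thm} gives $\|q(T)\|\le2C_0(1+\sup\|P\|)$. Since $p=q+Px$, the last assertion of the theorem holds with $\nu_0$ in place of $\nu$, after multiplying $C_0$ by a constant independent of $T$, $y_0$ and $y_d$.

\subsection{Nonperiodic coefficients}

Proposition~\ref{key} uses periodicity only through the boundedness of the coefficients. Drop all periodicity assumptions, keep the others, and suppose that $B,C,Q,K_1,K_2$ and $y_d$ are bounded on $\mathbb R$, with \eqref{stab} holding for $A+BK_1$ and $A+K_2C$ for all real $t\ge s$. Then Step 1, applied to the optimal extremals on $[-n,n]$ with zero initial state, yields a unique bounded extremal on $\mathbb R$. Step 3 gives \eqref{turnpike} with this extremal in place of $z_\theta$.

\end{document}
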